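\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\title{Sharp bounds on the convergence condition, the steps and the measurements of the thresholding algorithm with feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Null space tuning with hard thresholding and feedback (NST+HT+FB) is known to recover every $s$-sparse vector in $\mathbb R^N$ from $M$ measurements within $cs$ iterations. The known condition forces $M>0.29N$, and the factor $c>1$ is unbounded near the boundary of that condition. This paper gives a weaker condition which allows $M=o(N)$ and is sharp for restricted isometry constants up to $2/\sqrt5$. Under it the algorithm stops after $s+O(1)$ iterations, and on an explicit subregion after at most $s$ iterations, which is optimal. A further bound, linear in $s$, does not blow up at the boundary. For Gaussian matrices and $s=o(N)$, it follows that $(1+\varepsilon)(4N^2s\ln(N/s))^{1/3}$ measurements suffice to recover all $s$-sparse vectors from all starting points in $s$ iterations. This threshold is exact, including its constant, when $s\to\infty$, $s\le N^{1/3}$ and $M\gg s\ln(N/s)$.
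\end{abstract}

\section{Introduction}

Compressive sensing asks for the reconstruction of a vector $x\in\mathbb R^N$ with at most $s$ nonzero entries from
\begin{equation}\label{model}
y=Ax,\qquad A\in\mathbb R^{M\times N},
\end{equation}
where $M$ is much smaller than $N$. Finding the sparsest solution of \eqref{model} is hard in general, but convex relaxation and greedy pursuit succeed under restricted isometry assumptions; see \cite{FR}.

Thresholding methods form a third family. It includes iterative hard thresholding \cite{BD,ZL} and hard thresholding pursuit (HTP) \cite{F}. Bouchot, Foucart and Hitczenko \cite{BFH} showed that HTP stops after $cs$ iterations under a restricted isometry condition, with $c>1$. Their argument was carried over to CoSaMP and subspace pursuit in \cite{SC}. A bound of $s$ iterations is known for HTP under a coherence condition \cite[Chapter 5]{FR}. Li, Liu and Mi \cite{LLM} introduced NST+HT+FB, which uses a projection onto the solution set of \eqref{model} in place of a gradient step. Han, Li, Song and Wang \cite{HLSW} weakened its convergence condition and proved a bound of $cs$ iterations. Versions with a variable support size are studied in \cite{HLS,HLL}.

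The present paper improves both the hypothesis and the conclusion of the main theorem of \cite{HLSW}. Theorem~\ref{main} gives the new condition and the new iteration bounds. Theorem~\ref{sharp} and Proposition~\ref{ssteps} show in what sense they are optimal. The earlier hypothesis cannot hold when $M\ll N$, whereas the new one can. Theorems~\ref{gaussup} and~\ref{gausslow} locate the threshold for Gaussian matrices at
\begin{equation}\label{Mstar}
M_*=\bigl(4N^2s\ln(N/s)\bigr)^{1/3}.
\end{equation}

The following notation is used. The Euclidean norm and the operator norm are both written $\|\cdot\|$, and $S=\supp(x)$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere, and vectors indexed by $T$ are extended by zero. The energy of a set $U$ is $E(U)=\|x_U\|^2$. The matrix $A_T$ consists of the columns indexed by $T$, and $A_T^\dagger=(A_T^*A_T)^{-1}A_T^*$. We write $e_i$ for the standard basis vectors and $\one_T=\sum_{i\in T}e_i$, and we set $\sgn0=1$. Throughout, $A$ has rank $M$ and any $s$ of its columns are independent.

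\section{The algorithm NST+HT+FB}

Let $Q=A^*(AA^*)^{-1}A$ be the orthogonal projection onto the row space of $A$. Given a feasible vector $x^k$, that is, a solution of \eqref{model}, let $T_k$ index $s$ of its largest entries in modulus. Ties may be broken arbitrarily. The algorithm computes
\[
\text{(NST+HT+FB)}\qquad
\left\{\begin{aligned}
u^k&=x^k_{T_k}+A_{T_k}^\dagger A_{T_k^c}x^k_{T_k^c}=A_{T_k}^\dagger y,\\
x^{k+1}&=u^k+A^*(AA^*)^{-1}(y-Au^k)=u^k+Q(x-u^k).
\end{aligned}\right.
\]
A \emph{start} is either a feasible $x^0$ or the \emph{zero start} $u^0=0$, $T_0=\emptyset$. The number of iterations is $n=\inf\{k:S\subseteq T_k\}$. One has $u^k=x$ for all $k\ge n$.

Let $\delta_t$ and $\gamma_t$ be the restricted isometry (RIP) and preconditioned restricted isometry (P-RIP) constants, recalled below. Convergence was proved in \cite{LLM} for $\delta_{2s}+\sqrt2\gamma_{3s}<1$, and in \cite{HLSW,HLS} for
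\begin{equation}\label{oldcond}
\delta_{2s}^2+2\gamma_{3s}^2<1.
\end{equation}
We know of no weaker published condition for this algorithm. Theorem~5.2 of \cite{HLSW} states that
\begin{equation}\label{oldbound}
n\le\Bigl(1+\frac{\ln2}{\ln(1/\rho_0)}\Bigr)s
\qquad\text{if}\qquad
\rho_0:=\sqrt{\frac{2\gamma_{3s}^2}{1-\delta_{3s}^2}}<1 .
\end{equation}
Since $Q$ has trace $M$, every matrix has $\gamma_{3s}\ge1-M/N$. All these conditions therefore require $M>(1-1/\sqrt2)N>0.29N$. The reason is that $\gamma_{3s}$ compares $Q$ with $I$. Below, $Q$ is compared with $\mu I$, where $\mu$ may be small and plays the role of the step size in \cite{F,CT}.

\section{Preliminary results}

\begin{definition}[\cite{CaT,LLM}]
The RIP and P-RIP constants of order $t$ are
\[
\delta_t=\max_{|U|\le t}\|A_U^*A_U-I\|,\qquad \gamma_t=\max_{|U|\le t}\|Q_{UU}-I\|,
\]
where $Q_{UU}$ is the principal submatrix of $Q$ on $U$.
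\end{definition}

\begin{definition}
A pair $(\mu,\nu)$ with $0<\mu\le1$ and $\nu>0$ is \emph{admissible} if $\|Q_{UU}-\mu I\|\le\nu$ whenever $|U|\le3s$. The \emph{feedback constant} is
\[
\tau_s=\max\{\|A_T^\dagger A_D\|:\ |T|=s,\ |D|\le s,\ T\cap D=\emptyset\}.
\]
\end{definition}

The matrices $A_T^\dagger A_D$ also appear in the stable point condition of Cartis and Thompson \cite{CT} for iterative hard thresholding. The next estimate is the one used in \cite{F,HLSW}.

\begin{lemma}\label{taudelta}
If $\delta_{2s}<1$, then $\tau_s\le\delta_{2s}/\sqrt{1-\delta_{2s}^2}$.
\end{lemma}

\begin{proof}
Let $w$ be supported on $D$, and put $g=A_T^\dagger Aw$ and $h=g-w$. Then $(A^*Ah)_T=0$, so $g=((I-A^*A)h)_T$. Hence $\|g\|^2\le\delta_{2s}^2(\|g\|^2+\|w\|^2)$.
\end{proof}

From now on, $(\mu,\nu)$ is an admissible pair and $\tau\ge\tau_s$. Put
\begin{equation}\label{params}
\begin{gathered}
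b_1=(1-\mu)\tau,\qquad b_2=\nu\sqrt{2(1+\tau^2)},\qquad b=b_1+b_2,\\
\lambda=b(b+b_1),\qquad \rho=\max\{b/\mu,\sqrt\lambda\}.
\end{gathered}
\end{equation}
Note that $b^2\le\lambda\le2b^2$. The new convergence condition is $\rho<1$.

\begin{remark}\label{simple}
If $\tau\le2$, then $\rho<1$ is equivalent to $b<\mu$, that is, to
\begin{equation}\label{newcond}
(1-\mu)\tau+\nu\sqrt{2(1+\tau^2)}<\mu .
\end{equation}
Indeed, \eqref{newcond} gives $\lambda<\mu(\mu+2(1-\mu))\le1$.
\end{remark}

\section{Estimates for one iteration}

Fix $k$ and write $T=T_k$, $T'=T_{k+1}$ and $z=x^{k+1}$. The correct indices that are missed before and after the step form the sets $D=S\setminus T$ and $D'=S\setminus T'$. As in \cite{JTD}, we distinguish the indices that are still missed, those that are gained and those that are lost:
\[
K=D\cap D',\qquad G=D\setminus D',\qquad L=D'\setminus D .
\]
Thus $K$ and $G$ are disjoint from $T$, while $L\subseteq T$. Let $g=A_T^\dagger Ax_D$, with $g=0$ if $T=\emptyset$, and let $h=u^k-x=g-x_D$. Then
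\begin{equation}\label{z}
z=x_T+\mu x_D+(1-\mu)g+(\mu I-Q)h,
\qquad \|g\|\le\tau\|x_D\|,\qquad \|h\|\le\sqrt{1+\tau^2}\,\|x_D\|.
\end{equation}
Define a norm $\varphi$ by
\begin{equation}\label{phi}
\varphi(v)^2=bb_1\|v_T\|^2+\tfrac12bb_2\|v\|^2
=\tfrac\lambda2\|v_T\|^2+\bigl(b^2-\tfrac\lambda2\bigr)\|v_{T^c}\|^2 .
\end{equation}
Its two weights satisfy $0<b^2-\lambda/2\le b^2/2\le\lambda/2\le b^2$. The thresholding rule enters only through the following lemma.

\begin{lemma}\label{test}
Let $p,q$ be nonnegative vectors supported on $D'$ and $T'$ respectively, with $\|p\|_1=\|q\|_1$. Then $v=\sum_ip_i\sgn(x_i)e_i-\sum_jq_j\sgn(z_j)e_j$ satisfies
\[
\langle v,x_T+\mu x_D\rangle\le\varphi(v)\|x_D\|.
\]
\end{lemma}

\begin{proof}
We have $|z_i|\le|z_j|$ for $i\notin T'$ and $j\in T'$, so $\langle v,z\rangle\le0$. Both $v$ and $h$ are supported in $S\cup T\cup T'$, which has at most $3s$ elements. By \eqref{z},
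\[
\langle v,x_T+\mu x_D\rangle\le(1-\mu)\|v_T\|\|g\|+\nu\|v\|\|h\|
\le\bigl(b_1\|v_T\|+b_2\|v\|/\sqrt2\bigr)\|x_D\|.
\]
The last bracket is at most $\varphi(v)$ by the Cauchy--Schwarz inequality.
\end{proof}

Since $|S|\le s=|T'|$, we can fix an injection $\pi:D'\to T'\setminus S$. The next lemma shows that the missed energy contracts, and that the lost energy is controlled by the gained energy.

\begin{lemma}\label{energy}
One has $(\mu/b)^2E(K)+E(L)/\lambda\le E(D)$. In particular, if $\rho<1$, then
\begin{equation}\label{contract}
E(D')\le\rho^2E(D)\qquad\text{and}\qquad E(L)\le\lambda E(G).
\end{equation}
\end{lemma}

\begin{proof}
Let $X=(\mu/b)^2E(K)+E(L)/\lambda$. In Lemma~\ref{test} take $p_i=\mu|x_i|/b^2$ on $K$, $p_i=|x_i|/\lambda$ on $L$, and $q=\sum_ip_ie_{\pi(i)}$. Then $\langle v,x_T+\mu x_D\rangle=X$. As $K\cap T=\emptyset$, \eqref{phi} gives
\[
\varphi(v)^2\le b^2\|p_K\|^2+\lambda\|p_L\|^2=X .
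\]
Hence $X\le E(D)$. For \eqref{contract}, use $E(D')=E(K)+E(L)$ and $E(D)=E(K)+E(G)$.
\end{proof}

The contraction is weak when $\rho$ is close to $1$. The following bound on the gain does not deteriorate.

\begin{lemma}\label{gain}
If $\rho<1$, then $x_i^2\le14E(G)$ for every $i\in D$.
\end{lemma}

\begin{proof}
We may assume $i\in K$. By \eqref{contract}, there is an index $j\in G$. We may also assume that $\xi=(|x_i|-2|x_j|)/3$ is positive. In Lemma~\ref{test} take
\[
p=\sum_{l\in K}|x_l|e_l+\xi e_i,\qquad
q=\sum_{l\in K}|x_l|e_{\pi(l)}-\xi e_{\pi(i)}+2\xi e_j .
\]
Put $X=E(K)+3\xi^2$. Then $\|v\|^2=2X$, and
\[
\langle v,x_T+\mu x_D\rangle\ge\mu\bigl(E(K)+\xi|x_i|-2\xi|x_j|\bigr)=\mu X .
\]
The vector $v_T$ is supported in $\pi(K)$, and $\|q_{\pi(K)}\|\le\|p\|$. Thus $\|v_T\|^2\le X$ and $\varphi(v)^2\le b^2X\le\mu^2X$. It follows that $X\le E(D)$, that is, $3\xi^2\le E(G)$. Therefore
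\[
|x_i|=2|x_j|+3\xi\le(2+\sqrt3)\sqrt{E(G)},
\]
and $(2+\sqrt3)^2<14$.
\end{proof}

\section{The number of iterations of NST+HT+FB}

\subsection{Uniform sparse recovery}

Let $a_1\le\dots\le a_{|S|}$ be the numbers $x_i^2$, $i\in S$, and let $\sigma_j=a_1+\dots+a_j$, with $\sigma_0=0$. The \emph{level} of a set $D\subseteq S$ is the least $j\ge0$ with $E(D)\le\sigma_j$. The following elementary fact is a version, for positive weights, of Goemans' lemma on geometrically decreasing subset sums; see \cite{R}.

\begin{lemma}\label{level}
A set $D$ of level $j\ge1$ contains an index $i$ with $x_i^2\ge a_j$. Every subset of $S$ with energy at most $E(D)/2$ has level less than $j$.
\end{lemma}

\begin{proof}
The first claim follows from $E(D)>\sigma_{j-1}$. Consequently every set of level $j$ has energy greater than $(\sigma_{j-1}+a_j)/2=\sigma_j/2\ge E(D)/2$.
\end{proof}

\begin{theorem}\label{main}
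Let $\lambda$ and $\rho$ be given by \eqref{params}, and suppose $\rho<1$. Then NST+HT+FB recovers every $s$-sparse $x$ from $y=Ax$, from every start. The number of iterations satisfies the following bounds.
\begin{enumerate}
\item[(a)] If $\rho^2+\lambda\le1$, then $n\le s$.
\item[(b)] In all cases, $\displaystyle n\le\Bigl(1+\frac{14\lambda}{1-\lambda}\Bigr)s$.
\item[(c)] In all cases, $\displaystyle n\le\Bigl\lceil\frac{\ln2}{2\ln(1/\rho)}\Bigr\rceil s$ and $n\le s+C(\rho)$, where $C(\rho)$ depends only on $\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $D_k,G_k,L_k$ for the sets $D,G,L$ of step $k$, which leads from $T_k$ to $T_{k+1}$. By \eqref{contract} and Lemma~\ref{level}, the level of $D_k$ never increases, and a positive level drops within $\kappa=\lceil\ln2/(2\ln(1/\rho))\rceil$ steps. Hence $n\le\kappa s$, which is the first bound in (c).

Put $\ell=\lambda/(1-\lambda)$. Since $E(D_l)-E(D_{l+1})=E(G_l)-E(L_l)$, \eqref{contract} gives $E(L_l)\le\ell\,(E(D_l)-E(D_{l+1}))$. This inequality is strict for $l=n-1$, where $L_l=\emptyset$. Thus
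\begin{equation}\label{losses}
\sum_{l\ge k}E(L_l)<\ell\,E(D_k)\qquad(0\le k<n).
\end{equation}
Call a step $k<n$ \emph{lasting} if some index of $G_k$ belongs to $T_l$ for all $l>k$. Call it \emph{transient} otherwise. An index can play this role for only one step, so there are at most $s$ lasting steps. Step $n-1$ is lasting.

(a) If step $k$ is transient, then $G_k\subseteq\bigcup_{l>k}L_l$. By \eqref{contract} and \eqref{losses},
\[
(1-\rho^2)E(D_k)\le E(G_k)<\ell\,E(D_{k+1})\le\ell\rho^2E(D_k).
\]
The resulting inequality $1-\rho^2<\ell\rho^2$ is equivalent to $\rho^2+\lambda>1$. So under the hypothesis of (a), every step is lasting.

(b) Let $n_j$ be the number of transient steps $k$ for which $D_k$ has level $j$. Each of them has $E(G_k)\ge a_j/14$, by Lemmas~\ref{gain} and~\ref{level}. Fix $j$, and let $k_0$ be the first time at which the level is at most $j$. Match each gain of an index in a transient step $k\ge k_0$ with the next loss of that index. This matching is injective, so \eqref{losses} yields
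\[
\frac1{14}\sum_{i\le j}n_ia_i\le\sum_{l\ge k_0}E(L_l)\le\ell\sigma_j .
\]
(If $k_0=n$, both sums vanish.) All partial sums of the sequence $(14\ell-n_i)a_i$ are therefore nonnegative. Abel summation against the positive nonincreasing weights $1/a_i$ gives $\sum_i(14\ell-n_i)\ge0$. There are thus at most $14\ell s$ transient steps.

(c) By (a), we may assume $1-\rho^2<\lambda$. Put $\eta=(1-\rho^2)/4$. Then $\eta\le\mu^2$, because $\lambda\le2b^2\le2\mu^2$. Let $R$ be the least integer with $\rho^{2R}\le\eta$. Suppose that $D=D_k$ has level $m+R$, where $m\ge16R/\eta^2$. We claim that the level either drops by at least $R$ in $R$ steps, or drops in one step.

If $\sigma_m\ge\eta E(D)$, the first alternative follows from \eqref{contract}. So assume $\sigma_m<\eta E(D)$. Let $J\subseteq S$ index $a_1,\dots,a_m$, and let $B=D'\setminus J$. Then $|B|<R$, since otherwise
\[
E(D')\ge\sigma_{m+R}-\sigma_m>(1-\eta)E(D)>\rho^2E(D).
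\]
As $|S\setminus J|\le s-m$, there is a set $W\subseteq T'$ with $|W|=m$ and $W\cap S\subseteq J$. Apply Lemma~\ref{test} with $p_i=|x_i|/\mu$ on $B\cap K$, $p_i=|x_i|$ on $B\cap L$, $p=0$ elsewhere, and $q=(\|p\|_1/m)\one_W$. We have
\begin{align*}
\mu\|q\|&\le\sqrt{R/m}\,\|x_B\|\le\tfrac\eta4\|x_B\|,\\
\langle v,x_T+\mu x_D\rangle&\ge\|x_B\|^2-\sqrt{\sigma_m}\,\|q\|\ge\|x_B\|^2-\mu\|q\|\|x_D\|,\\
\varphi(v)&\le\varphi(p)+\varphi(q)\le\rho\|x_B\|/\sqrt2+\mu\|q\|.
\end{align*}
Hence $\|x_B\|\le(\rho/\sqrt2+\eta/2)\|x_D\|$, and
\[
E(D')\le E(B)+\sigma_m\le(\rho^2/2+2\eta)E(D)=E(D)/2 .
\]
Lemma~\ref{level} now proves the claim. Consequently the level falls below $R+16R/\eta^2$ within $s$ steps. After that, at most $C(\rho)=\kappa(R+16R/\eta^2)$ steps remain.
\end{proof}

\begin{remark}
The choice $\mu=1$, $\nu=\gamma_{3s}$, $\tau=\delta_{3s}/\sqrt{1-\delta_{3s}^2}$ gives $\rho=\rho_0$ and $\lambda=\rho_0^2$. So Theorem~\ref{main} applies whenever \eqref{oldbound} does, and the first bound in (c) is then strictly smaller. For example, at $\rho_0=1/\sqrt2$ the bound $3s$ becomes $s$.
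\end{remark}

\begin{remark}
Bound (b) does not blow up as \eqref{newcond} approaches equality. If \eqref{newcond} holds with $\tau\le1$ and $\mu+\nu\le1$, then $\lambda\le\min\{\mu,12(1-\mu)^2\}\le3/4$, so $n\le43s$. If it holds with $\mu\le1/2$, then $\lambda\le2\mu^2$, so $n\le(1+56\mu^2)s$. In the latter case (a) applies as soon as $b\le\mu/\sqrt{1+2\mu^2}$. For small $\mu$, this is almost the whole region \eqref{newcond}.
\end{remark}

The eigenvalues of $Q_{UU}$ lie in $[1-\gamma_{3s},1]$ for $|U|\le3s$. Taking $(\mu,\nu)=(1-\gamma/2,\gamma/2)$ and using Lemma~\ref{taudelta} and Remark~\ref{simple}, we obtain a condition in the usual constants.

\begin{corollary}\label{classical}
The hypothesis of Theorem~\ref{main} holds if $\delta_{2s}\le\delta\le2/\sqrt5$ and $\gamma_{3s}\le\gamma$, where
\[
0<\gamma<\Gamma(\delta):=\frac{2\sqrt{1-\delta^2}}{\sqrt2+\delta+\sqrt{1-\delta^2}} .
\]
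\end{corollary}

The value $\Gamma(\delta)$ exceeds the bound $\sqrt{(1-\delta^2)/2}$ of \eqref{oldcond}, except at $\delta=1/\sqrt2$, where the two agree. As $\delta\to0$ they tend to $2\sqrt2-2\approx0.828$ and $0.707$, respectively.

\subsection{Optimality of the condition and of the number of iterations}

\begin{theorem}\label{sharp}
Let $s\ge2$, $0<\delta<1$, $\tau=\delta/\sqrt{1-\delta^2}$ and $0<\nu\le\min\{\mu,1-\mu\}$. Suppose $b>\mu$. Then there are a matrix $A$ with $\delta_{3s}\le\delta$ for which $(\mu,\nu)$ is admissible, and an $s$-sparse $x$ that is never recovered from the zero start.
\end{theorem}

\begin{proof}
The inequality $b>\mu$ survives a small decrease of $\delta$ and $\nu$. So we may assume $\nu<\min\{\mu,1-\mu\}$, and it suffices to attain the constants $\delta$ and $\nu$ up to arbitrarily small errors.

Label $s+1$ coordinates by $1,\dots,s-1,f,d$. Let $\Sigma$ be the identity matrix of order $s+1$ with its $(f,d)$ block replaced by
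\[
\begin{pmatrix}1-\delta^2&\delta\sqrt{1-\delta^2}\\ \delta\sqrt{1-\delta^2}&1+\delta^2\end{pmatrix}.
\]
This block has eigenvalues $1\pm\delta$. Put $h=\tau e_f-e_d$. Let $H$ vanish outside the $(f,d)$ block and act there as the reflection with $Hh=\|h\|(e_f-e_d)/\sqrt2$. For small $\eta>0$, the symmetric matrix
\[
\Pi=\mu I-\nu H+\eta(e_1e_f^*+e_fe_1^*)
\]
has its spectrum in $(0,1)$, and $\|\Pi-\mu I\|\le\nu+\eta$.

Let $V$ and $W$ consist of $s+1$ and of $\lfloor\mu m\rfloor$ further rows of an orthogonal matrix of order $m$. They can be chosen so that all entries of $V$ and of $W^*W-\mu I$ tend to zero uniformly as $m\to\infty$. Indeed, for a Haar orthogonal matrix these entries are $O(\sqrt{\ln m/m})$ with high probability, by concentration on the sphere. Set
\[
A=\begin{pmatrix}\Sigma^{1/2}\Pi^{-1/2}&0\\0&\mu^{-1/2}I\end{pmatrix}B,
\qquad
B=\begin{pmatrix}\Pi^{1/2}&(I-\Pi)^{1/2}V\\0&W\end{pmatrix}.
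\]
Since $BB^*=I$, we have $Q=B^*B$. The matrices $Q-\diag(\Pi,\mu I)$ and $A^*A-\diag(\Sigma,I)$ vanish on the leading block, and their other entries tend to zero uniformly. As $s$ is fixed, $A$ has the required constants for small $\eta$ and large $m$.

Take $x=R\sum_{i<s}e_i+e_d$ and $T=\{1,\dots,s-1,f\}$. After fixing $\eta$, choose first $R$ and then $m$ large. The entries of $x^1=Qx$ are $\mu R$ at $i<s$, $\eta R+O(1)$ at $f$, and $O(1)$ elsewhere. So $T_1=T$. If $T_k=T$, then $u^k=x+h$, because $A_T^\dagger Ae_d=\tau e_f$. The entries of $x^{k+1}=x+h-Qh$ are
\[
R+O(1)\ \text{ at } i<s,\qquad b_1+b_2/2\ \text{ at } f,\qquad \mu-b_2/2\ \text{ at } d,
\]
and they are arbitrarily small elsewhere. Since $b>\mu$, we have $b_1+b_2/2>|\mu-b_2/2|$. Hence $T_{k+1}=T$, and $d$ is never selected.
\end{proof}

Thus, for $\delta\le2/\sqrt5$, condition \eqref{newcond} and the function $\Gamma$ are sharp, apart from the case of equality. Moreover, any guarantee that assumes only positive upper bounds on $\delta_{3s}$ and $\gamma_{3s}$ must have $\gamma_{3s}\le2\sqrt2-2$, and hence $M\ge(3-2\sqrt2)N$.

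\begin{proposition}\label{ssteps}
Let $s<M<N$. For almost every $A$ there is an $s$-sparse $x$ for which the zero start has $n\ge s$.
\end{proposition}

\begin{proof}
If $T_k=T$, then $x^{k+1}=\Psi_Tx$ for a matrix $\Psi_T$ that is rational in $A$. Fix $d\notin T$. For a generic row space, the entries of $Qe_d$ have distinct moduli and the columns in $T\cup\{d\}$ are independent. Left multiplication of $A$ by an invertible matrix can make these columns orthonormal without changing $Q$, and then $\Psi_Te_d=Qe_d$. By rationality, for almost every $A$ the entries of $\Psi_Te_d$ have distinct moduli for all $T$ and all $d\notin T$.

Fix such an $A$. Call $x$ generic if the entries of $\Psi_Tx$ have distinct moduli whenever $\supp(x)\not\subseteq T$. Among the vectors with a given support, this excludes only finitely many hyperplanes. Suppose that $x$ is generic and is recovered in $n<\infty$ iterations. Choose $d\notin T_n$ and a generic $x'$ with support $S\cup\{d\}$, so close to $x$ that it produces the same sets $T_0,\dots,T_n$. Then $x'$ needs at least $n+1$ iterations. Induction from $x=e_1$ completes the proof.
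\end{proof}

\section{The number of Gaussian measurements}

In this section the entries of $A$ are independent $\mathcal N(0,1/M)$ variables, $M\le N$, and $N/s\to\infty$. ``With high probability'' means with probability tending to one. Put
\[
\Lambda=\ln(N/s),\qquad \omega=\sqrt{s\Lambda/M},\qquad \mu=M/N .
\]
With $M_*$ as in \eqref{Mstar}, one has
\begin{equation}\label{ratio}
2\omega/\mu=(M_*/M)^{3/2}.
\end{equation}

\subsection{Uniform sparse recovery}

We use a standard fact \cite[Theorem 9.11]{FR}. Suppose that a random $M\times N$ matrix $\Phi$ satisfies $\Pr(|\|\Phi v\|^2-1|\ge t)\le2e^{-cMt^2}$ for all unit vectors $v$ and all $t\in(0,1)$. Then
\begin{equation}\label{ripprob}
\Pr(\delta_r(\Phi)>t)\le2\exp\bigl(Cr\ln(eN/r)-c'Mt^2\bigr),\qquad 0<t<1,
\end{equation}
where $C,c'>0$ depend only on $c$. The hypothesis holds with an absolute constant $c$ for $\Phi=A$. It also holds for $\Phi=\mu^{-1/2}(AA^*)^{-1/2}A$, by \cite[Lemma 2.2]{DG}, because $Q$ projects onto a uniformly random subspace.

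\begin{lemma}\label{gaussconst}
There is an absolute constant $C_0\ge1$ such that, if $\omega\to0$, then with high probability
\[
\delta_s\le C_0\omega,\qquad (\mu,C_0\mu\omega)\ \text{is admissible},\qquad \tau_s\le(2+o(1))\omega .
\]
If also $s\to\infty$ and $m=\lceil\theta s\rceil$ for a fixed $\theta\in(0,1/2)$, then $\delta_{2m+1}\le C_0\sqrt\theta\,\omega$ with high probability.
\end{lemma}

\begin{proof}
All claims except the bound on $\tau_s$ follow from \eqref{ripprob}. Fix disjoint sets $T,D$ of size $s$. The matrix $O=A_T(A_T^*A_T)^{-1/2}$ has orthonormal columns and is independent of $A_D$. So $\sqrt M\,O^*A_D$ is a standard Gaussian $s\times s$ matrix. Its norm exceeds $2\sqrt s+t$ with probability at most $e^{-t^2/2}$ \cite[Theorem 9.26]{FR}. There are at most $e^{2s(\Lambda+1)}$ pairs $(T,D)$. Take $t^2=4s(\Lambda+1)+2\sqrt\Lambda$, apply the union bound, and use $\|A_T^\dagger A_D\|\le(1-\delta_s)^{-1/2}\|O^*A_D\|$.
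\end{proof}

\begin{theorem}\label{gaussup}
Fix $\varepsilon>0$, and let $N/s\to\infty$ and $(1+\varepsilon)M_*\le M\le N$. With high probability, NST+HT+FB recovers every $s$-sparse vector, from every start, in at most $s$ iterations.
\end{theorem}

\begin{proof}
Here $\omega^2\le(s\Lambda/N)^{2/3}\to0$. Lemma~\ref{gaussconst} gives $b\le(2+o(1))\omega+O(\mu\omega)$. Hence $\lambda\le2b^2\to0$, and \eqref{ratio} gives $b/\mu\le(1+\varepsilon)^{-3/2}+o(1)$. So Theorem~\ref{main}(a) applies.
\end{proof}

\subsection{Specific signals that are not recovered}

Below $M_*$, the feedback onto wrong indices can outweigh the missed entries, and the iteration stalls.

\begin{lemma}\label{trap}
Let $|T|=s$, let $D\ne\emptyset$ be disjoint from $T$, and let $F\subseteq T$ with $|F|=|D|$. Suppose that $g=A_T^\dagger A\one_D$ satisfies
\begin{equation}\label{trapcond}
(1-\mu)\min_{i\in F}g_i>\mu+2\nu\sqrt{s(1+\tau^2)} .
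\end{equation}
Let $x=\one_D+\sum_{i\in T\setminus F}\zeta_ie_i$, with all $\zeta_i$ sufficiently large. Then $x$ is $s$-sparse, and $T_k=T$ implies $T_{k+1}=T$. In particular, there is a feasible start from which $x$ is never recovered.
\end{lemma}

\begin{proof}
In \eqref{z}, each entry of $(\mu I-Q)h$ has modulus at most $\nu\|h\|\le\nu\sqrt{s(1+\tau^2)}$. So the $s$ largest entries of $z$ in modulus are exactly those on $T$. The feasible vector $z$ can be taken as $x^0$.
\end{proof}

The next lemma shows that the bound on $\tau_s$ is attained by flat vectors. Its proof adapts the second moment method for submatrices with large average (compare \cite{SN}), combined with concentration in the manner of Frieze \cite{Fr}.

\begin{lemma}\label{second}
If $\omega\to0$, then with high probability there are disjoint sets $T,D$ of size $s$ such that $\langle A\one_T,A\one_D\rangle\ge(2-o(1))\omega s$.
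\end{lemma}

\begin{proof}
Fix $2s$ disjoint blocks of $r=\lfloor N/(2s)\rfloor$ indices, so that $\ln r\sim\Lambda$. Let $T$ pick one index from each of the first $s$ blocks, and $D$ one from each of the others. Put
\[
X_{T,D}=(M/s)\langle A\one_T,A\one_D\rangle,\qquad t=2\sqrt{Ms\ln r},
\]
and let $Z$ count the pairs with $X_{T,D}\ge t$. Each $X_{T,D}$ is the inner product of two independent standard Gaussian vectors in $\mathbb R^M$. The first has norm at least $\sqrt M$ with probability bounded away from zero. Conditioning on it gives
\[
\Pr(X_{T,D}\ge t)\ge r^{-2s}e^{-o(s\Lambda)} .
\]

Suppose $|T\cap T'|=\alpha s$ and $|D\cap D'|=\beta s$. Then $X_{T,D}+X_{T',D'}$ is a sum of $M$ independent copies of $Y=\xi\chi+\xi'\chi'$. Here $(\xi,\xi')$ and $(\chi,\chi')$ are independent standard Gaussian pairs with correlations $\alpha$ and $\beta$. The variable $Y$ has mean zero and variance $2+2\alpha\beta$, and $\mathbb Ee^{|Y|/8}\le\sqrt2$ by H\"older's inequality. Hence $\ln\mathbb Ee^{uY}\le(1+\alpha\beta)u^2+O(u^3)$ for $0\le u\le1/16$, uniformly in $\alpha,\beta$. Take $u=t/(M(1+\alpha\beta))=O(\omega)$. Since $M\omega^3=o(s\Lambda)$, Markov's inequality gives
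\[
\Pr(X_{T,D}+X_{T',D'}\ge2t)\le r^{-4s/(1+\alpha\beta)}e^{o(s\Lambda)} .
\]
The proportion of quadruples with these overlaps is at most $4^sr^{-(\alpha+\beta)s}$. Also $4\alpha\beta/(1+\alpha\beta)\le2\sqrt{\alpha\beta}\le\alpha+\beta$. Therefore
\[
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le(s+1)^24^se^{o(s\Lambda)}
\max_{\alpha,\beta}r^{s\left(\frac{4\alpha\beta}{1+\alpha\beta}-\alpha-\beta\right)}=e^{o(s\Lambda)},
\]
and $\Pr(Z>0)\ge e^{-o(s\Lambda)}$.

Let $\Delta$ be the Frobenius distance from $A$ to the closed set $\{Z>0\}$. Gaussian concentration for Lipschitz functions gives $\Pr(\Delta=0)\le\exp(-M(\mathbb E\Delta)^2/2)$. So $\mathbb E\Delta=o(\omega)$, and $\Delta=o(\omega)$ with high probability. A perturbation of $A$ of norm $\Delta$ changes each $\langle A\one_T,A\one_D\rangle$ by at most $s(2\sqrt{1+\delta_s}\,\Delta+\Delta^2)=o(\omega s)$. Finally, $st/M=(2-o(1))\omega s$.
\end{proof}

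\begin{theorem}\label{gausslow}
Let $s\to\infty$, $s\le N^{1/3}$ and $M/(s\ln(N/s))\to\infty$.
\begin{enumerate}
\item[(a)] If $M\le(1-\varepsilon)M_*$ for a fixed $\varepsilon>0$, then with high probability there are an $s$-sparse vector and a feasible start from which it is never recovered.
\item[(b)] There is an absolute constant $c_0>0$ such that, if $M\le c_0M_*$, then with high probability some $s$-sparse vector is never recovered from the zero start.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the events of Lemma~\ref{gaussconst}, with $\nu=C_0\mu\omega$, $\tau=(2+o(1))\omega$ and $m=\lceil\theta s\rceil$. The constant $\theta$ is chosen below. From $M\le M_*$ and $s\le N^{1/3}$ we get $\mu\le2\omega$ and $\mu\sqrt s\le(4\Lambda)^{1/3}N^{-1/18}\to0$. Thus $\nu\sqrt s=o(\omega)$ and $\mu^2=o(\omega)$. So \eqref{trapcond} holds for large $N$ once
\begin{equation}\label{goal}
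\min_{i\in F}g_i\ge\mu+\eta\omega\qquad\text{for a fixed }\eta>0 .
\end{equation}
Also, let $B\subseteq T$ with $|T|=s$, and let $D$ be disjoint from $T$ with $|D|\le s$. The identity $A_T^*=(A_T^*A_T)A_T^\dagger$ gives
\begin{equation}\label{approx}
\bigl|\langle\one_B,A_T^\dagger A\one_D\rangle-\langle A\one_B,A\one_D\rangle\bigr|
\le\delta_s\tau_s\sqrt{|B||D|}=O(\omega^2)\sqrt{|B||D|}.
\end{equation}

(a) Choose $\theta\in(0,1/2)$ with $2-C_0\sqrt\theta>2(1-\varepsilon)^{3/2}$. Take the sets $T,D_0$ given by Lemma~\ref{second}, and let $g^0=A_T^\dagger A\one_{D_0}$. Then $\|g^0\|\le(2+o(1))\omega\sqrt s$, and \eqref{approx} gives $\langle\one_T,g^0\rangle\ge(2-o(1))\omega s$. Expanding the square shows that $\|g^0-2\omega\one_T\|=o(\omega\sqrt s)$.

Remove any set $D_1$ of $m$ indices from $D_0$, and call the rest $D$. Let $g=A_T^\dagger A\one_D=g^0-A_T^\dagger A\one_{D_1}$. Let $B\subseteq T$ index the $m$ smallest entries of $g$, and put $F=T\setminus B$. Then $|F|=|D|$, and by \eqref{approx},
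\[
\min_{i\in F}g_i\ge\frac{\langle\one_B,g\rangle}m
\ge2\omega-o(\omega)-\frac{\langle A\one_B,A\one_{D_1}\rangle}m
\ge2\omega-o(\omega)-\delta_{2m}.
\]
Since $\delta_{2m}\le C_0\sqrt\theta\,\omega$ and $\mu\le2(1-\varepsilon)^{3/2}\omega$, \eqref{goal} holds. Lemma~\ref{trap} applies.

(b) Put $\theta=1/(4C_0^2)$ and $c_0=(\theta/8)^{2/3}$, so that $\mu\le\theta\omega/4$. For a fixed $T$ of size $s$, count the indices $d\notin T$ with
\[
\langle Ae_d,A\one_T\rangle\ge\sqrt{\Lambda/M}\,\|A\one_T\| .
\]
Given $A_T$, this count is binomial. Its mean is $(N-s)\Pr(\mathcal N(0,1)\ge\sqrt\Lambda)\ge s(N/s)^{1/3}$ for large $N/s$. By Chernoff's bound, the count is less than $s$ with probability at most $\exp(-s(N/s)^{1/3}/8)$. There are at most $e^{s(\Lambda+1)}$ sets $T$, so with high probability the count is at least $s$ for all of them.

Now let $T$ index the $s$ largest entries of $Qe_1$ in modulus. Almost surely there are no ties. Moreover $1\in T$, since $Q_{11}\ge\mu-\nu>\nu\ge|Q_{j1}|$ for $j\ne1$. Let $D$ consist of $m$ of the indices just counted, and let $g=A_T^\dagger A\one_D$. Let $F$ index the $m$ largest entries of $g$ on $T\setminus\{1\}$, and put $B=F\cup\{1\}$. By \eqref{approx} and $\|A\one_T\|^2\ge(1-\delta_s)s$,
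\[
\langle\one_T,g\rangle\ge(1-o(1))m\omega,\qquad
\langle\one_B,g\rangle\le(\delta_{2m+1}+O(\omega^2))(m+1)\le(\tfrac12+o(1))m\omega .
\]
So the entries of $g$ on $T\setminus B$ sum to at least $m\omega/3$. Hence
\[
\min_{i\in F}g_i\ge\max_{i\in T\setminus B}g_i\ge\theta\omega/3,
\]
and \eqref{goal} holds. In Lemma~\ref{trap}, let $\zeta_1\to\infty$ with the other $\zeta_i$ fixed. Then $Qx/\zeta_1\to Qe_1$. For large $\zeta_1$ the zero start therefore gives $T_1=T$, and so $T_k=T$ for all $k\ge1$.
\end{proof}

\section{Conclusions}

For noiseless data and $\delta\le2/\sqrt5$, the worst-case behavior of NST+HT+FB is governed by inequality \eqref{newcond}. If it holds, every $s$-sparse vector is recovered in $s+O(1)$ iterations, and in at most $s$ when $\rho^2+\lambda\le1$. If the reverse strict inequality holds, the algorithm can fail. For Gaussian matrices, the same inequality lowers the number of measurements known to suffice from a fixed fraction of $N$ to $(4N^2s\ln(N/s))^{1/3}$. The latter is the exact threshold in the range of Theorem~\ref{gausslow}.

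Three questions are left open: the sharp condition for $\delta>2/\sqrt5$, the Gaussian lower bound for $s>N^{1/3}$, and the exact constant for the zero start. Noisy measurements and the adaptive scheme of \cite{HLSW} are not treated here.

\end{document}
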